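# Global convergence of the *SLSPP*-algorithm is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *SLSPP*-algorithm searches for an equilibrium in an economy with linear production technologies by repeatedly linearizing the excess demand function and solving the resulting stationary point problem. We prove that it is undecidable whether this algorithm, run with full steps in exact arithmetic, converges from every starting point. This holds for a fixed number of commodities, activities and Cobb-Douglas consumers with rational data. It holds although all feasible prices are positive, every linearized problem has exactly one solution, and the equilibrium is unique and locally attracting. No decision procedure can even separate convergence from every starting point from failure on an open set. The same is true of Mathiesen's *SLCP*-algorithm with a fixed numeraire and feasible starting prices. We also give an economy with one Cobb-Douglas consumer in which an open set of starting points leads the *SLSPP*-algorithm into a cycle.

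## 1 Introduction

An equilibrium in an economy with linear production technologies can be sought by Newton's method. Mathiesen [12] did so by solving a sequence of linear complementarity problems (*SLCP*), and his experiments suggested convergence from arbitrary starting points in many models. He also met failures, on Scarf's unstable economies. For a small example he proved global convergence [13]. Eaves [5] reformulated the method so that every subproblem can be solved. Kremers and Talman [11] obtained the same guarantee with a much smaller pivot system, by solving a sequence of linear stationary point problems (*SLSPP*). They left open whether the resulting sequence of prices converges.

Near a regular solution convergence follows from the work of Josephy [7]. Far from a solution several things can go wrong. There may be many equilibria, a subproblem may have many solutions, and prices may approach zero, where demand is unbounded. One might hope that the method converges once these difficulties are excluded, or at least that the economies in which it converges can be recognized from their data.

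In this paper we show that neither is the case. We construct Cobb-Douglas economies of one fixed size that have none of these difficulties and in which the algorithm carries out an arbitrary computation. If the computation halts, the algorithm converges from every starting point. If it does not halt, the algorithm fails on an open set of starting points. Hence no effectively checkable condition is both necessary and sufficient for global convergence. Moreover, the number of iterations has no computable bound, even among the economies in which convergence is global. These results concern the algorithm of [11], which takes full steps. They do not cover versions with a line search.

The proof rests on the following observation. When income divided by price is linearized, the slope of the resulting demand depends on the *previous* income. A market can therefore remember a number for one iteration. We arrange that this memory is exact, while its effect on the equilibrium problem is too small to destroy uniqueness.

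The computation is organized with ideas from the theory of dynamical systems. The coding of machines by piecewise linear maps follows Koiran, Cosnard and Garzon [10] and Siegelmann and Sontag [16]. To control all starting points we adapt the recursion of Hooper [6], see also Kari and Ollinger [8]. Blondel, Bournez, Koiran and Tsitsiklis [1] used Hooper's theorem to prove that stability of saturated linear systems is undecidable.

Section 2 describes the economy and the algorithm. Section 3 embeds a class of stationary point problems on a box in Cobb-Douglas economies. In Section 4 we make the algorithm iterate a given piecewise linear map. Section 5 contains the undecidability theorem and the example with one consumer, and Section 6 compares these results with earlier work. The piecewise linear map needed in Section 5 is constructed in the appendix.

## 2 The economy and the algorithm

There are $n+1$ commodities, indexed by $0,\dots,n$. Let $e$ be the vector of ones, $e(i)$ the $i$-th unit vector, and $S^n=\{p\ge 0\mid e^\top p=1\}$. A *Cobb-Douglas economy* is given by a nonnegative rational square matrix $E$ and a rational activity matrix $A$. Its excess demand function is

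$$z_i(p)=\frac{(Ep)_i}{p_i}-\omega_i,\qquad \omega_k=\sum_i E_{ik}. \tag{2.1}$$

This function arises when consumer $k$ owns $\omega_k$ units of commodity $k$ and spends the share $E_{ik}/\omega_k$ of his income on commodity $i$. It also arises when consumer $i$ owns row $i$ of $E$ and wants only commodity $i$. We use the second description in the proofs.

The columns of $A$ are the activities. As in [11] we exclude free production.

**Assumption 2.1** *If $Ay\ge0$ and $y\ge 0$, then $y=0$.*

An *equilibrium* consists of prices $p>0$ and activity levels $y\ge0$ with $z(p)\le Ay$ and $A^\top p\le 0$. The set of feasible prices is $S_A^n=\{p\in S^n\mid A^\top p\le0\}$.

A point $\bar x$ of a convex set $C$ is a *stationary point* of a function $G$ on $C$ if $(x-\bar x)^\top G(\bar x)\le 0$ for all $x\in C$. The equilibrium prices in $S^n$ are the stationary points of $z$ on $S^n_A$ [11, Theorem 3.1].

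We will specify a technology through its feasible prices.

**Property 2.1** *Let $Q$ be an $n$-dimensional rational polytope in the relative interior of $S^n$. Then $Q=S^n_A$ for a matrix $A$ that satisfies Assumption 2.1 and has one column for each facet of $Q$.*

**Proof:** Write each facet inequality in the form $a^\top p\le0$, using $e^\top p=1$. An interior point $p$ of $Q$ has $p>0$ and $A^\top p<0$. So $Ay\ge0$ and $y\ge0$ imply $p^\top Ay\ge 0$, and hence $y=0$. □

Since $\nabla z(q)q=0$, the linearization of $z$ in $q$ is $z^q(p)=z(q)+\nabla z(q)p$.

**Definition 2.1** *The SLSPP-algorithm starts in a point $p^0\in S^n_A$ and takes for $p^{k+1}$ a stationary point of $z^{p^k}$ on $S^n_A$. It converges globally if the sequence converges for every $p^0\in S_A^n$.*

**Definition 2.2** *An economy is well-behaved if it has the following properties.*

*i) $S^n_A$ has dimension $n$ and consists of strictly positive prices.*

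*ii) For every $q\in S^n_A$ the function $z^q$ has exactly one stationary point $\Phi(q)$ on $S_A^n$.*

*iii) There is exactly one equilibrium price vector in $S^n$, and the algorithm converges to it from a neighbourhood.*

*iv) $\Phi$ maps $S^n_A$ into a face on which $z$ is strongly monotone. That is, for some $c>0$ we have $(p-p')^\top(z(p)-z(p'))\le -c\|p-p'\|^2$ on this face.*

In a well-behaved economy the iterates do not depend on the pivoting method. The map $\Phi$ is continuous, because it has a closed graph and a compact range. Its fixed points are the equilibrium prices, so a convergent sequence of iterates converges to the equilibrium.

Below, several rational constants are chosen sufficiently large or small. Each requirement on them is a first-order statement about rational functions with rational coefficients, and is therefore decidable by Tarski's theorem. Hence the constants can be found by search, and all our constructions are effective.

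## 3 Stationary point problems on a box as economies

Let $X=\prod_{j=1}^N[a_j,1]$ with $a_j\in\{-1,0\}$, and write $[t]_a^b=\min\{b,\max\{a,t\}\}$. A point $x$ is a stationary point of $G$ on $X$ if and only if

$$x_j=[x_j+\gamma_jG_j(x)]_{a_j}^1\quad\text{for all } j, \tag{3.1}$$

where the numbers $\gamma_j>0$ are arbitrary. In particular, multiplying the components of $G$ by positive numbers does not change its stationary points.

**Definition 3.1** *A function $F:X\to\Re^N$ is admissible if it has the following properties.*

*i) $F_j(x)=\sum_{\pi\in\Pi_j}h_{j\pi}(x)/(x_j-\pi)$, where $\Pi_j$ is a finite set of rationals outside $[a_j,1]$ and the $h_{j\pi}$ are rational affine functions.*

*ii) For some positive rational diagonal matrix $\Lambda$ with entries $\lambda_j$, we have $v^\top\Lambda\nabla F(x)v<0$ for all $x\in X$ and $v\neq0$.*

By ii), the linearization of $F$ in any point $x^\circ\in X$ has a unique stationary point on $X$. We denote it by $\Psi(x^\circ)$.

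**Theorem 3.1** *From an admissible $F$ one can compute a Cobb-Douglas economy with $n+1=2+2N+\sum_j|\Pi_j|$ commodities and $2n$ activities, and an injective affine map $\iota$ of $X$ onto a face of $S^n_A$, such that the following holds.*

*i) The economy has a unique equilibrium price vector, and it satisfies i), ii) and iv) of Definition 2.2 with the face $\iota(X)$.*

*ii) For every $q\in S_A^n$ we have $\Phi(q)=\iota(x)$, where $x$ is the unique stationary point on $X$ of an affine function $G^q$ that depends continuously on $q$.*

*iii) If $q=\iota(x^\circ)$, then $G^q$ is $\Lambda$ times the linearization of $F$ in $x^\circ$. Hence $\Phi\circ\iota=\iota\circ\Psi$.*

**Proof:** Choose a rational $\gamma>0$ smaller than the distance from each $\pi\in\Pi_j$ to $[a_j,1]$. Let $X_\gamma=\prod_j[a_j-\gamma,1+\gamma]$. We introduce one commodity $i$ for each of the following affine functions $\ell_i$:

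- the constant $\ell_0=1$;
- the $2N$ *facet functions* $x_j-a_j+\gamma$ and $1+\gamma-x_j$;
- the functions $|x_j-\pi|$ with $\pi\in\Pi_j$, which are affine and positive on $X_\gamma$;
- the function $Z$ minus the sum of all the preceding ones, where the integer $Z$ makes it positive on $X$.

Put $\iota(x)=\ell(x)/Z\in S^n$. Let $L$ be the matrix with rows $\nabla\ell_i^\top$. Then $L$ has rank $N$, and $L^\top e=L^\top e(0)=0$.

Consider a commodity $i$ with $\ell_i=|x_j-\pi|$. For large $c_i$ the function $\lambda_jh_{j\pi}+c_i\ell_i$ is nonnegative on $X_\gamma$. It is then a nonnegative combination of $\ell_0$ and the facet functions. Take the coefficients of this combination as row $i$ of $E$, and let the other rows be zero for the moment. Since $\nabla\ell_i/\ell_i$ is the $j$-th unit vector divided by $x_j-\pi$, formula (2.1) shows that $L^\top z(\iota(x))-\Lambda F(x)$ is constant.

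Giving consumer $0$ one unit of commodity $k$ lowers $L^\top z$ by $\nabla\ell_k$, because $\nabla \ell_0=0$. The gradients of the facet functions are the unit vectors and their negatives. So we can cancel the constant and obtain

$$L^\top z(\iota(x))=\Lambda F(x),\qquad L^\top\nabla z(\iota(x))L=Z\Lambda\nabla F(x). \tag{3.2}$$

Next we make the set of prices full-dimensional. Complete the columns of $L$ to a basis of $\{v\mid e^\top v=0\}$ by rational vectors $b^1,\dots,b^{n-N}$, each with component $0$ equal to $-1$. Let

$$Q=\Big\{\iota(x)+\sum_i t_ib^i\ \Big|\ x\in X,\ 0\le t_i\le\tau\Big\}.$$

Choose $\tau>0$ so small that for all $p,q\in Q$ we have $p>0$ and $p_0\le\frac32q_0$, and $L^\top\nabla z(q)L$ is negative definite. Take $A$ from Property 2.1. As $Q$ is a parallelotope, $A$ has $2n$ columns.

Finally, give consumer $0$ another $C$ units of every commodity. For $p,q\in Q$ this changes $z^q(p)$ by

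$$C\Big(\Big(\frac2{q_0}-\frac{p_0}{q_0^2}\Big)e(0)-e\Big).$$

This vector is annihilated by $L^\top$, so (3.2) and the negative definiteness are preserved. Its inner product with each $b^i$ is at most $-C/2$. Hence for large $C$ we have $(b^i)^\top z^q(p)<0$ for all $i$ and all $p,q\in Q$.

It follows that every stationary point of $z^q$ on $Q$ has $t=0$. It is then the image of a stationary point on $X$ of $G^q(x)=L^\top z^q(\iota(x))$. The matrix of $G^q$ is negative definite, so this point is unique. This proves ii), and iii) follows from (3.2).

By (3.2), $z$ is strongly monotone on $\iota(X)$. Every equilibrium is a fixed point of $\Phi$ and so lies in $\iota(X)$. Hence the equilibrium is unique. □

**Remark 3.1** The theorem also holds for Mathiesen's iteration with commodity $0$ as numeraire, started in $S_A^n$. Its subproblem is the stationary point problem of $z^{q/q_0}$ on $\{p/p_0\mid p\in Q\}$. The last endowment contributes the constant $-C$ to each market other than $0$. For $p=\iota(x)+\sum t_ib^i$, the direction $v=Z\iota(x)-p/p_0$ is feasible, has $v_0=0$ and $\|v\|=O(\sum t_i)$, and satisfies $e^\top v\le-Z^2\sum t_i$. So for large $C$ every solution again has $t=0$. The rest of the proof applies with $G^q(x)=L^\top\big(z(q)+Zq_0\nabla z(q)\iota(x)\big)$, which is unchanged for $q\in\iota(X)$. Consequently Theorem 4.1, Theorem 5.1 and Corollary 5.1 apply to this iteration as well.

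## 4 The algorithm as a computing device

A *circuit* has inputs $\xi_1,\dots,\xi_d\in[0,1]$ and an ordered list of gates. Gate $g$ has the value $[m_g]_0^1$, where $m_g$ is a rational affine function of the inputs and the earlier gates. We designate $d$ distinct gates as outputs, so that the circuit computes a map $f:[0,1]^d\to[0,1]^d$.

For large $M$ we have $\max\{a,b\}=b+M[(a-b)/M]_0^1$. Hence every map of the cube into itself that is built from rational affine functions by sums, maxima and minima is computed by a circuit. The number of gates does not depend on the values of the coefficients.

**Definition 4.1** *A point $\xi$ dies if the last coordinate of the iterate $f^i(\xi)$ equals $1$ for all large $i$. It survives if this coordinate equals $0$ for all $i\ge1$.*

**Theorem 4.1** *From a circuit one can compute a well-behaved Cobb-Douglas economy, whose size depends only on $d$ and the number of gates, and a rational affine map $\xi\mapsto p(\xi)\in S_A^n$, with the following properties.*

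*i) If every point dies, the SLSPP-algorithm converges globally.*

*ii) If $\xi$ dies, the algorithm converges from $p(\xi)$.*

*iii) If $\xi$ survives, the algorithm does not converge from $p(\xi)$, and $f^i(\xi)$ is a fixed affine function of the iterate $p^{2i}$.*

*iv) If all points in a neighbourhood of $\xi$ survive, the algorithm fails to converge from all points of $S^n_A$ in a neighbourhood of $p(\xi)$.*

We first construct an admissible function. The theorem will then follow from three lemmas.

There is a *clock* $w\in[-1,1]$, and all other variables range over $[0,1]$. In order, the variables are:

- the clock $w$ and two *switches* $c^+$ and $c^-$;
- the *positive bank*, which consists of registers $r^+_1,\dots,r^+_d$, gates $s_i^+$ with affine functions $2r_i^+-1$, and the gates of the circuit, with the $s_i^+$ as inputs and with outputs $o_1,\dots,o_d$;
- the *negative bank*, which consists of registers $r^-_1,\dots,r^-_d$ and gates $s_i^-$ with affine functions $2r^-_i-1$.

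Each register has a *source*. The source of $r_i^+$ is $s_i^-$, and the source of $r_i^-$ is $o_i$.

Let $K\ge3$ be such that $K\ge m_g+2$ on $X$ for all gates $g$. For $0<\eta\le1$ let $\beta(r)=\eta r/(r+\eta)$. On $[0,1]$ we have

$$\beta(0)=0,\quad \beta'(0)=1,\quad 0\le\beta\le\eta,\quad 0<\beta'\le1 .$$

Define $F^0$ by

$$\begin{aligned}
F^0_w&=-w+\tfrac15w^3+\delta(c^+-2o_d),\\
F^0_{c^\pm}&=\pm12w-4-c^\pm,\\
F^0_r&=1-r-\beta(r)y-K(1-c)&&\text{for a register $r$ with source $y$},\\
F^0_g&=m_g-g-K(1-c)&&\text{for a gate $g$},
\end{aligned}\tag{4.1}$$

where $c$ is the switch with the same sign as the bank concerned. For an integer $R\ge2$ put

$$F_j(x)=\nu(x_j)F_j^0(x),\qquad \nu(s)=\frac1{(1-s^2/R^2)\,(1-s^2/(4R^2))}.$$

Finally, let

$$\varepsilon=\max_{[-1,1]}|\nu'/\nu|\cdot\max\Big\{1,\max_{j,x}|F^0_j(x)|\Big\}.$$

**Lemma 4.1** *The parameters $\delta>0$, $\eta$ and $R$ can be chosen so that $F$ is admissible, $\delta\le1/200$ and $\varepsilon\le\delta/100$.*

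**Proof:** As a function of $x_j$, the component $F_j$ is a proper rational function. Its poles are simple and lie at $\pm R$, $\pm2R$ and, for a register, $-\eta$. Its numerator is affine in the other variables. Partial fractions therefore give i) of Definition 3.1.

The diagonal entries of $\nabla F^0$ are at most $-2/5$. The entries below the diagonal are bounded independently of $\delta$ and $\eta$. Those above the diagonal are at most $\max\{2\delta,\eta\}$ in absolute value.

Take $\lambda_j=\mu^{2j}$. Passing from a matrix $J$ to $\Lambda^{1/2}J\Lambda^{-1/2}$ multiplies entry $(j,k)$ by $\mu^{j-k}$. We now make three choices in turn, each uniformly on $X$.

First choose $\mu$ so small that the scaled part of $\nabla F^0$ below the diagonal has norm at most $1/10$. Then choose $\delta\le1/200$ and $\eta$ so small that the same holds above the diagonal. Then choose $R$ so large that the scaled matrix $\nabla F-\nabla F^0$ has norm at most $1/10$ and $\varepsilon\le\delta/100$. This is possible because $\nu\to1$ and $\nu'\to0$ uniformly as $R\to\infty$.

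The scaled matrix $\nabla F$ is now negative definite, which is ii) of Definition 3.1. □

Divide component $j$ of the linearization of $F$ in $x^\circ$ by $\nu(x^\circ_j)$. This shows that $x=\Psi(x^\circ)$ is the stationary point of

$$G_j(x)=F^0_j(x^\circ)+\nabla F_j^0(x^\circ)^\top(x-x^\circ)+\varepsilon_j(x_j-x_j^\circ),\qquad \varepsilon_j=\frac{\nu'(x_j^\circ)}{\nu(x_j^\circ)}F^0_j(x^\circ). \tag{4.2}$$

We have $|\varepsilon_j|\le\varepsilon$. Since $\nu'(0)=0$, we have $\varepsilon_j=0$ whenever $x_j^\circ=0$. This is what will make the computation exact.

Let

$$\varphi(y)=\frac{1-y}{1+y},\qquad \chi(w)=\frac{-2w^3}{5-3w^2}.$$

The map $\varphi$ is an involution of $[0,1]$, and we apply it to vectors componentwise. On $[-1,1]$ the function $\chi$ is odd and decreasing, with $\chi(1)=-1$, $\chi(\frac12)=-\frac1{17}$, $|\chi(w)|\le|w|^3$ and $|\chi'|\le6$.

**Lemma 4.2** *Let $x=\Psi(x^\circ)$, where $x^\circ\in X$ is arbitrary.*

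*i) If $\pm w\le\frac14$, then $c^\pm$ and the bank of that sign are zero in $x$, and the corresponding components of $G(x)$ are negative. If $\pm w\ge\frac12$, then $c^\pm=1$.*

*ii) If $w\le-\frac12$ and the negative bank is zero in $x^\circ$, then $s^-=\varphi(o^\circ)$. If $w\ge\frac12$ and the positive bank is zero in $x^\circ$, then $o=f(\varphi((s^-)^\circ))$.*

*iii) With $D=1-\frac35(w^\circ)^2\in[\frac25,1]$ we have*

$$w=[\chi(w^\circ)+\kappa+\rho]_{-1}^1,\qquad \kappa=\frac{\delta(c^+-2o_d)}D,\qquad \rho=\frac{\varepsilon_w(w-w^\circ)}D .$$

*Here $|\rho|\le5\varepsilon$ and $|\kappa|+|\rho|<0.03$.*

**Proof:** The component of $G$ for $c^\pm$ differs from $\pm12w-4-c^\pm$ by at most $\varepsilon$. It is negative if $\pm w\le\frac14$ and positive if $\pm w\ge\frac12$. For gates and registers, (4.2) reads

$$\begin{aligned}
G_g&=m_g(x)-g-K(1-c)+\varepsilon_g(g-g^\circ),\\
G_r&=1-r-\beta(r^\circ)y-\beta'(r^\circ)y^\circ(r-r^\circ)-K(1-c)+\varepsilon_r(r-r^\circ).
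\end{aligned}$$

If $c=0$, then $G_g\le-2+\varepsilon<0$ and $G_r\le2-K+\varepsilon<0$. This proves i).

If $c=1$ and the bank is zero in $x^\circ$, the two expressions reduce to

$$G_g=m_g(x)-g,\qquad G_r=1-(1+y^\circ)r .$$

So every gate has exactly its prescribed value, and $r=1/(1+y^\circ)$. The gate following the register then equals $2r-1=\varphi(y^\circ)$. This proves ii).

For the clock, a direct calculation gives $w+G_w/D=\chi(w^\circ)+\kappa+\rho$. Now apply (3.1), and note that $|\kappa|\le5\delta$. □

**Lemma 4.3** *Let $x^{k+1}=\Psi(x^k)$ for $k\ge0$.*

*i) If $|w^k|\le\frac12$ for some $k$, then the sequence converges to $0$.*

*ii) Otherwise the sign of $w^k$ alternates. Let $k$ be such that $w^k>0$ and the negative bank is zero in $x^k$. Then $o^{k+2i}=f^i(o^k)$ for all $i\ge0$, and the point $o^k$ does not die.*

**Proof:** If $|w^k|\le\frac12$, then $|w^{k+1}|\le\frac1{17}+0.03<\frac14$. By induction all later iterates have $|w|<\frac14$, so all their other variables are zero. In a step from such an iterate we have $\kappa=0$ and $|\varepsilon_w|\le\varepsilon|w^\circ|$. Hence $|w|\le(\frac1{16}+5\varepsilon)|w^\circ|$, which proves i).

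Suppose that $|w^k|>\frac12$ for all $k$. Then $|\chi(w^k)|>\frac1{17}>0.03$, so the signs alternate. By Lemma 4.2 i), the bank of sign opposite to $w^k$ is zero for every $k\ge1$. Applying Lemma 4.2 ii) twice gives

$$o^{k+2}=f(\varphi(\varphi(o^k)))=f(o^k),$$

and the formula for $o^{k+2i}$ follows by induction.

Assume that $o^k$ dies. For all large $j$ with $w^j>0$, the step to $x^{j+1}$ has $\kappa=0$. The step to $x^{j+2}$ has $c^+=o_d=1$, and thus $\kappa\le-\delta$. Therefore

$$w^{j+2}\le|w^{j+1}|-\delta+5\varepsilon\le w^j-\delta+10\varepsilon\le w^j-0.9\,\delta .$$

This cannot hold for all large such $j$, because $w^j>\frac12$. □

**Proof of Theorem 4.1:** Apply Theorem 3.1 to $F$. By Lemma 4.3 i) the equilibrium is $\iota(0)$. For $q$ near $\iota(0)$, the point $\Phi(q)$ lies in $\iota(X)$ and has $|w|\le\frac12$, so the algorithm converges from $q$. Hence the economy is well-behaved. Let $x(\xi)$ be the point with $w=1$, $o=\xi$ and all other variables zero, and put $p(\xi)=\iota(x(\xi))$.

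After one iteration every sequence lies in $\iota(X)$ and follows $\Psi$. If it does not converge, it is in case ii) of Lemma 4.3. Every later iterate with $w>0$ has its negative bank zero, so the lemma produces a point that does not die. This proves i). Taking $k=0$ in the lemma proves ii).

For iii) and iv), let $\Sigma$ be the set of points of $X$ with $w\le-1+10\varepsilon$ and with the positive bank zero. We say that such a point *stores* $\varphi(s^-)$. Consider the following two steps.

(a) Let $x^\circ$ have $w^\circ=1$ and the negative bank zero. In $x=\Psi(x^\circ)$ we have $w<-\frac12$, so the positive bank is zero and $\kappa=0$. Thus $w\le-1+5\varepsilon$. By Lemma 4.2 ii), $x$ lies in $\Sigma$ and stores $o^\circ$.

(b) Let $x^\circ\in\Sigma$ store a point $\xi'$ such that $f(\xi')$ has last coordinate $0$. Then $\chi(w^\circ)\ge1-60\varepsilon$, so in $x=\Psi(x^\circ)$ we have $w>\frac12$. Hence the negative bank is zero, $c^+=1$, $o=f(\xi')$ and $\kappa\ge\delta$. It follows that $\chi(w^\circ)+\kappa+\rho\ge1-65\varepsilon+\delta>1$, and so $w=1$.

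If a point of $\Sigma$ stores a surviving point, then (b) and (a) alternate forever and the sequence does not converge. Together with (a) for $x^\circ=x(\xi)$ this proves iii).

Finally let $q\in S_A^n$ be near $p(\xi)$, and write $\Phi(q)=\iota(x)$. By Theorem 3.1 ii), $x$ is near $\Psi(x(\xi))$, so $w\le-1+10\varepsilon$. The components of $G^q(x)$ for the positive bank are negative when $q=p(\xi)$, and they remain negative by continuity. So this bank is exactly zero in $x$. Hence $x$ lies in $\Sigma$ and stores a point near $\xi$, which proves iv). □

A map whose last coordinate is identically zero makes every point survive. By iii), the even iterates of the algorithm can therefore reproduce the dynamics of any circuit.

## 5 Convergence issues

Fix a machine $U$ for which it is undecidable whether it halts on a given input word $u$. Lemma A.1 in the appendix assigns to each $u$ a circuit on $[0,1]^8$ with a fixed number of gates. If $U$ halts on $u$, every point dies. If not, every point with first coordinate at least $\frac12$ survives.

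**Theorem 5.1** *There are an integer $n$ and an effective procedure that turns every word $u$ into a well-behaved Cobb-Douglas economy with $n+1$ commodities, $n+1$ consumers and $2n$ activities, such that the following holds.*

*i) If $U$ halts on $u$, the SLSPP-algorithm converges from every point of $S^n_A$.*

*ii) If $U$ does not halt on $u$, there is a nonempty open subset of $S_A^n$ from no point of which the algorithm converges.*

**Proof:** Apply Theorem 4.1 to the circuit of Lemma A.1. Part i) follows from Theorem 4.1 i). Part ii) follows from Theorem 4.1 iv) with $\xi=(1,0,\dots,0)$. □

**Corollary 5.1** *Consider well-behaved Cobb-Douglas economies, of the size given by Theorem 5.1 in parts i) and ii).*

*i) It is undecidable whether the algorithm converges globally. It is also undecidable whether it converges from almost every starting point.*

*ii) No total computable function of the data and a rational $\epsilon>0$ bounds, for all economies with global convergence, the number of iterations needed to come within $\epsilon$ of the equilibrium.*

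*iii) There is a single economy in which it is undecidable whether the algorithm converges from a given rational starting point.*

**Proof:** Part i) follows from Theorem 5.1, because $S_A^n$ has dimension $n$.

For ii), start in $p(\xi)$ with $\xi=(1,0,\dots,0)$. If $U$ does not halt on $u$, all iterates have $|w|>\frac12$. Their distance to $\iota(0)$ then exceeds $\epsilon=1/(2Z)$, as the price of a facet commodity of $w$ shows. If $U$ halts, the iterates converge to $\iota(0)$. The iterates are rational and can be computed exactly, so a computable bound would decide whether $U$ halts.

Part iii) follows from Theorem 4.1 ii) and iii) and the last statement of Lemma A.1. □

The function $\Lambda F$ of Section 4 is strongly monotone on $X$, and $\Psi$ is its Newton map in the sense of Josephy. So we have also proved that global convergence of the full-step Josephy-Newton method is undecidable for strongly monotone rational functions on a box of fixed dimension.

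The economies above have many consumers. With one consumer who owns $e$, the equilibrium maximizes a strictly concave function on $S^n_A$. Even then convergence can fail.

**Theorem 5.2** *There is an economy with 100 commodities and one Cobb-Douglas consumer, satisfying Assumption 2.1 and i) and ii) of Definition 2.2, in which the equilibrium is unique and an open set of starting points leads the SLSPP-algorithm into a cycle of length 50.*

**Proof:** Let the consumer own $e$ and have expenditure shares $\alpha>0$. On the simplex, $z_i(p)=\alpha_i/p_i-1$ and $z_i^q(p)=\alpha_i(2/q_i-p_i/q_i^2)-1$. Both functions are gradients of strictly concave functions, so their stationary points are unique.

Index the commodities by pairs $(\sigma,j)$ with $\sigma\in\{3,\frac32\}$ and $j\in\mathbb Z_{50}$. Take $\alpha_{3,j}=1/550$ and $\alpha_{3/2,j}=10/550$. For a given $\sigma$, let $r_i=\sigma^i$ for $0\le i\le49$, extended with period 50. Let $p^t\in S^n$ have components proportional to $r_{t+j}$. The normalizing constant does not depend on $t$, and

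$$(p^{t+m}-p^{t+1})^\top z^{p^t}(p^{t+1})=\tfrac1{55}\Big(\tfrac1{10}V_m(3)+V_m(\tfrac32)\Big),$$

where

$$V_m(\sigma)=\sum_{i=0}^{49}\Big(2-\frac{r_{i+1}}{r_i}\Big)\frac{r_{i+m}-r_{i+1}}{r_i}.$$

We show that this inner product is negative for $m=0$ and for $2\le m\le49$. The term with $i=49$ is at most $2$ in all cases.

For $m=0$ we get $V_0(3)\le100$ and $V_0(\frac32)\le-\frac{49}4+2$, which suffices.

For $m\ge2$, there are $50-m$ terms equal to $(2-\sigma)(\sigma^m-\sigma)$ and $m-1$ terms equal to $(2-\sigma)(\sigma^{m-50}-\sigma)$. The latter are at most $3$ when $\sigma=3$, and at most $-\frac14$ when $\sigma=\frac32$. Hence

$$\tfrac1{10}V_m(3)+V_m(\tfrac32)\le-(50-m)k_m+4.6,\qquad k_m=\frac{3^m-3}{10}-\frac{(3/2)^m-3/2}2 .$$

The numbers $k_m$ increase with $m$, and $k_2=0.225$ and $k_4>6$. So the bound is negative.

Let $S^n_A$ be the convex hull of the points $p^t$ and a small full-dimensional rational simplex around their barycentre. If this simplex is small enough, then for every $t$ the point $p^{t+1}$ is the only maximizer of $p^\top z^{p^t}(p^{t+1})$ on $S^n_A$. As $S_A^n$ has finitely many vertices, $p^{t+1}$ also maximizes $p^\top z^q(p^{t+1})$ for all $q$ near $p^t$. So a neighbourhood of $p^t$ is mapped to $p^{t+1}$. □

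## 6 Conclusions

The question left open in [11] has a negative answer, already for one Cobb-Douglas consumer. With sufficiently many commodities and consumers, the economies in which the algorithm does converge globally admit no effective characterization. The cause is not multiplicity of equilibria, ambiguity of the subproblems, or a price of zero. In particular, the rules discussed in [11] for moving an iterate away from zero prices never apply in our economies.

That Newton's method can cycle is classical, and our clock is a textbook example. McMullen [14] proved that no purely iterative rational algorithm finds roots of polynomials of degree four or more from almost all starting points. Saari [15] proved a related impossibility for iterative price mechanisms. Those theorems show that failures exist. Theorem 5.1 shows that for the *SLSPP*-algorithm they cannot be recognized.

Blum, Shub and Smale [2] showed that the set of good starting points of Newton's method can be undecidable for machines over the real numbers. Our result concerns ordinary computation on rational data, and the behaviour from all starting points at once. In the undecidability theorems of [1] the dynamical system can be chosen freely among the piecewise affine or saturated linear ones. Here it must be the Newton map of a well-behaved economy.

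Theorem 3.1 is in the spirit of Debreu's theorem on excess demand functions [3] and of Kehoe's observation [9] that linear production removes the good properties of Cobb-Douglas demand. For our purpose the realization has to be exact and has to preserve the iteration as well as the equilibrium.

Our results have clear limits. The integer $n$ in Theorem 5.1 is large, and we have not tried to reduce it. We do not know whether undecidability holds with a single consumer. Monotonicity of $z$ is obtained on the face that contains the iterates, not on the whole simplex. Finally, the construction uses full steps in an essential way. On strongly monotone problems, Newton's method with a suitable line search converges globally [17], and safeguarded *SLCP*-methods continue to be developed [4]. Theorem 5.1 shows that no test on the data can determine in general when such a safeguard may be omitted.

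## Appendix

We take $U$ to be a deterministic machine with two stacks, which can simulate a universal Turing machine. On input $u$ it starts with $u$ above a marker $\#$ on its first stack and with $\#$ on its second stack. It never pops these markers. Each instruction reads the two top symbols, pushes or pops one symbol, and changes the state.

**Lemma A.1** *From a word $u$ one can compute a circuit on $[0,1]^8$, with a number of gates independent of $u$, such that the following holds. If $U$ halts on $u$, every point dies. Otherwise every point with first coordinate at least $\frac12$ survives.*

*There are also a single circuit and computable rational points $\xi_u$, such that $\xi_u$ dies if $U$ halts on $u$ and survives otherwise.*

**Proof:** *Stacks as numbers.* Number all the symbols that will be used from $1$ to $g$, and put $\psi_a(s)=(2a-1+s)/(2g+1)$. The intervals $\psi_a([0,1])$ are disjoint. A stack is an arbitrary number $s\in[0,1]$. Pushing $a$ means applying $\psi_a$. The top symbol is $a$ if $s\in\psi_a([0,1])$, and popping it means applying $\psi_a^{-1}$.

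A fixed word can be pushed by one affine map. It can be popped by the inverse map, which is defined on a closed interval. A machine halts whenever it has no applicable instruction. This includes the case in which a required symbol or word is not on top.

*A recursive machine.* We use five stacks: the two stacks of $U$, a stack $H$, and two stacks for tallies, which play the roles $B$ and $C$ in the following procedure.

**Search**$(B,C)$:

1. Push $\#$ on $C$. Push the initial contents for input $u$ on the stacks of $U$, and put $U$ in its initial state.
2. While the top of $B$ is a tally: pop it; call **Search**$(C,B)$; execute one instruction of $U$ and push its name on $H$; push a tally on $C$.
3. While the top of $C$ is a tally: pop it; pop a name from $H$ and undo that instruction; call **Search**$(C,B)$; push a tally on $B$.
4. Pop $\#$ from $C$. Pop the initial contents from the stacks of $U$. Return.

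A loop is left when the top symbol is $\#$. The machine halts if the top is neither a tally nor $\#$. A call pushes the return address and the state of $U$ on $H$, and exchanges the roles of the tally stacks. A return pops and restores these data, and exchanges the roles back. All of this requires only a finite control, whose size does not depend on $u$.

Let $\theta\le\infty$ be the number of instructions that $U$ executes on input $u$. The *budget* of a call is the number of tallies on top of its first argument. It may be infinite.

*Claim 1. A call with finite budget $m\le\theta$ returns with all stacks unchanged if its tallies lie on a marker, and halts the machine otherwise. A call with budget $m>\theta$ halts the machine.*

We use induction on $m$. In pass $i$ of line 2, the inner call has budget $i-1$ and its tallies lie on the marker pushed in line 1. After it returns, instruction $i$ of $U$ is executed. If $m\le\theta$, all $m$ passes are completed, and the machine halts unless it then finds a marker on $B$. If it does, line 3 undoes the instructions, with inner calls of budgets $m-1,\dots,0$, and line 4 restores the stacks. If $m>\theta$, the inner calls in the first $\theta+1$ passes return, and the machine halts on attempting instruction $\theta+1$. This proves the claim.

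Let $x^*$ be the configuration at line 1 in which $B$ is the fixed point of pushing a tally and the other stacks are $0$. Its budget is infinite. If $\theta=\infty$, Claim 1 shows that the machine started in $x^*$ remains in line 2 forever.

*Claim 2. If $\theta<\infty$, the machine halts from every configuration.*

Suppose that some run never halts. By Claim 1, every call that enters line 1 during the run has budget at most $\theta$ and returns with the stacks unchanged. Disregard the interior of these calls. What remains is the execution of the initial instance of the procedure, then of the instance to which it returns according to the contents of $H$, and so on.

In such an instance let $b$ and $c$ be the numbers of tallies on top of $B$ and $C$. A pass of line 2 makes a call with budget $c$ and then raises $c$ by one. A pass of line 3 lowers $c$ by one and then makes a call with budget $c$. As budgets are at most $\theta$, both loops are finite, and every instance returns.

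Let $m_i$ be the value of $b$ when instance $i$ returns. Because the roles are exchanged, instance $i+1$ resumes with $c=m_i$. It pushes a tally before its next loop test, so at that test $b+c\ge m_i+1$ and $c\ge m_i$. The sum $b+c$ is the same at all its later loop tests, and $c=0$ at the last one. Hence $m_{i+1}\ge m_i+1$.

On the other hand, $c$ does not decrease in line 2. So if $m_i\ge1$, the next pass of line 3 in instance $i+1$ makes a call with budget at least $m_i-1$. Hence $m_i\le\theta+1$ for all $i$. This contradicts $m_{i+1}\ge m_i+1$ and proves the claim.

*The circuit.* Code the control states by distinct rationals in $[0,1]$, so that a configuration is a point $x\in[0,1]^6$. The machine then acts by rational affine maps $g_r$ on pairwise disjoint closed boxes $W_r$. It halts outside their union $W$. The number of boxes does not depend on $u$.

Let dist denote distance in the maximum norm, and define componentwise

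$$\bar g(x)=\Big[\min_r\big(g_r(x)+M\operatorname{dist}(x,W_r)\big)\Big]_0^1 .$$

For large $M$ we have $\bar g=g_r$ on each $W_r$. Add a coordinate $t$ and put

$$f^0(x,t)=\big(\bar g(x),\ \min\{1,\,2t+\operatorname{dist}(x,W)\}\big).$$

If the orbit of $x$ under $\bar g$ leaves $W$, then $t$ becomes positive and afterwards at least doubles until it reaches $1$. So $(x,t)$ dies. If the orbit stays in $W$, then $(x,0)$ survives. Applying this construction to $U$ itself, with $\xi_u$ the initial configuration followed by $t=0$, proves the last statement of the lemma.

For the first statement use the recursive machine. Add a first coordinate $\sigma$, and define componentwise

$$f(\sigma,x,t)=\Big(0,\ \big[\min\{f^0(x,t)+2\sigma,\ (x^*,0)+\max\{0,1-2\sigma\}\}\big]_0^1\Big).$$

This map is built from a fixed number of sums, maxima and minima of affine functions, so it is computed by a circuit of fixed size. It equals $(0,f^0(x,t))$ for $\sigma=0$, and it equals $(0,x^*,0)$ for $\sigma\ge\frac12$.

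After one step $\sigma=0$. If $\theta<\infty$, every point therefore dies by Claim 2. If $\theta=\infty$, every point with $\sigma\ge\frac12$ survives. □
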